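\documentclass[reqno]{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\CLS}{C_{\mathrm{LS}}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}\ }

\begin{document}

\title{From Poincar\'e to Log-Sobolev: the Sharp Price of Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Langevin samplers have their best guarantees under a log-Sobolev inequality, but many targets satisfy only a Poincar\'e inequality. One remedy is to replace the target by a nearby measure that satisfies the stronger inequality. We determine the price of this replacement. Every probability measure on $\R^d$ with Poincar\'e constant $\CP$ is within total variation distance $\eps$ of a measure with log-Sobolev constant $O(\CP\, d\log(d/\eps))$. No smoothness, convexity or dissipativity is needed, and the measure need not have a density. The bound is optimal up to an absolute constant for all $d$ and $\eps\le1/4$. A factor $d$ remains necessary for dissipative targets of condition number $O(\log d)$. We also prove a version in relative entropy. The inequality behind it improves the iteration count of tamed Langevin sampling under a Poincar\'e inequality from $\tilde O(1/\eps^3)$ to $\tilde O(1/\eps)$, without weak convexity.
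\end{abstract}

\maketitle

\section{Introduction}

A standard way to sample from a density $\pi\propto e^{-u}$ on $\R^d$ is to discretize the Langevin equation
\begin{equation}\label{eq:LSDE}\tag{LSDE}
dX_t=-\nabla u(X_t)\,dt+\sqrt2\,dB_t .
\end{equation}
Since the work of Vempala and Wibisono \cite{VW}, the analysis of such methods for non-convex $u$ has relied mainly on two hypotheses. A logarithmic Sobolev inequality (LSI) gives exponential decay of relative entropy. A Poincar\'e inequality (PI) covers more targets and is easier to verify, but it gives weaker guarantees \cite{CELSZ}. Part of this difference is unavoidable. For example, a stationary point of $u$ is a sufficient initialization under LSI and not under PI \cite{Guo}.

The distinction is particularly visible when $\nabla u$ grows superlinearly and the drift must be tamed. The sharpest entropy bounds in that setting assume LSI \cite{LSZ,LN}. To treat targets that satisfy only PI, Lytras and Mertikopoulos \cite{LM} proposed to \emph{upgrade} the inequality by changing the target slightly. They add $\lambda|x|^{2r+2}$ to the potential and bound the log-Sobolev constant of the new measure by a power of $1/\lambda$, under polynomial smoothness and dissipativity assumptions. They point out that more direct arguments give a constant exponential in $1/\lambda$.

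\para{Our contributions in the context of related work}
Their construction leads to a question that does not depend on any particular sampler.
\begin{center}\itshape
Is every Poincar\'e measure close to a log-Sobolev measure,\\ and how much larger must the constant be?
\end{center}
We measure this by the \emph{price}
\[
\mathfrak p(d,\eps)=\sup_{\pi}\ \inf_{\nu:\ \tv{\nu-\pi}\le\eps}\ \frac{\CLS(\nu)}{\CP(\pi)},
\]
where $\pi$ ranges over all probability measures on $\R^d$ with $0<\CP(\pi)<\infty$. It is not obvious that the price is finite. Truncating the tails is not enough, because even a bounded region of $\R^3$ contains arbitrarily large expander networks. Our main result is
\[
\mathfrak p(d,\eps)\asymp d\log(d/\eps)\qquad\text{for all $d\ge1$ and $0<\eps\le1/4$.}
\]
The upper bound is achieved by an explicit random perturbation that depends on $\pi$ only through its mean and its Poincar\'e constant. The lower bound holds for targets that satisfy all the regularity assumptions of \cite{LM}.

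The usual examples separating PI from LSI do so through their tails. Our lower bounds show that the separation can also occur in the bulk of a well-conditioned target, and can survive an arbitrary modification of a quarter of the mass. Table~\ref{tab:price} summarizes the results.

\begin{table}[ht]
\footnotesize\centering
\begin{tabular}{lll}
\toprule
&\textsc{Assumptions besides PI}&\textsc{Price}\\
\midrule
Lytras--Mertikopoulos \cite{LM}&polynomial smoothness, dissipativity&a power of $1/\eps$\\
Lee--Vempala \cite{LV}, with truncation&isotropic, log-concave&$O(\sqrt d+\log(1/\eps))$\\
Theorems~\ref{thm:upper} and \ref{thm:lower}&none&$\Theta(d\log(d/\eps))$\\
Theorem~\ref{thm:smooth}&dissipative, condition number $O(\log d)$&$\Omega(d)$\\
Proposition~\ref{prop:convex}, using \cite{OAI}&log-concave&$\Theta(\log(d/\eps))$\\
\bottomrule
\end{tabular}
\medskip
\caption{The price of upgrading PI to LSI at accuracy $\eps$.}\label{tab:price}
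\end{table}

Other known routes to LSI lose more or assume more. The Lyapunov method \cite{CGW} needs a Hessian lower bound and quadratic confinement. Gaussian convolution gives LSI for any compactly supported measure, but with a constant exponential in the squared diameter divided by the variance of the noise \cite{CCN}.

The closest analogue of our result is discrete. On a finite state space, the ratio of the two constants is $O(\log(1/\pi_{\min}))$, and expanders attain this order \cite{DSC}. Our theorem says that, at accuracy $\eps$, the space $\R^d$ behaves like a set of $(d/\eps)^{\Theta(d)}$ points, however irregular the measure is.

\section{Setup and blanket assumptions}

\subsection{Notational conventions}
The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\T=\R/\Z$, $\mu(f)=\int f\,d\mu$, $\tv{\mu-\nu}=\sup_A|\mu(A)-\nu(A)|$, and
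\[
\En_\mu(f)=\mu(|\nabla f|^2),\qquad \Ent_\mu(F)=\mu(F\log F)-\mu(F)\log\mu(F).
\]
The constants $\CP(\mu)$ and $\CLS(\mu)$ are the smallest ones for which
\[
\Var_\mu(f)\le \CP(\mu)\,\En_\mu(f),\qquad \Ent_\mu(f^2)\le2\CLS(\mu)\,\En_\mu(f)
\]
hold for every $f\in C^1_b$, the class of bounded $C^1$ functions with bounded gradient. They are the reciprocals of the constants used in \cite{LM}. If $d\nu/d\pi=f^2$, then $H_\pi(\nu)=\Ent_\pi(f^2)$ is the relative entropy and $I_\pi(\nu)=4\En_\pi(f)$ is the relative Fisher information.

\subsection{Blanket assumptions}
\begin{assumption}\label{asm}
The target $\pi$ is a probability measure on $\R^d$ with $0<\CP(\pi)<\infty$, and $0<\eps\le1/4$.
\end{assumption}

We use the following standard facts.
\begin{itemize}
\item[(F1)] If $X,W$ are independent and $\Phi$ is $1$-Lipschitz in each variable, then the Poincar\'e constant of $\Phi(X,W)$ is at most the sum of those of $X$ and $W$. This is tensorization, applied after mollifying $\Phi$.
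\item[(F2)] If $\pi$ is centered and $\CP(\pi)\le1$, then $\pi(e^{\pm x_i})\le3$ for every $i$. The two-sided exponential law has Poincar\'e constant $4$ \cite{BL}.
\item[(F3)] Rothaus's lemma: $\Ent_\mu((f+a)^2)\le\Ent_\mu(f^2)+2\mu(f^2)$ for all $a\in\R$ \cite[Lemma 5.1.4]{BGL}.
\item[(F4)] If $g\in H^1(\R^d)$, $\int g^2dx=1$ and $\tau>0$, then $\int g^2\log g^2\,dx\le\tau\int|\nabla g|^2dx+\frac d2\log\frac1\tau$ \cite[Theorem 8.14]{LL}.
\end{itemize}

\subsection{The failure of a dimension-free upgrade}\label{sec:logistic}
Let $\pi$ be a product of $d$ standard logistic laws. It is log-concave and $\CP(\pi)\le C$. Suppose that $\tv{\nu-\pi}\le\eps$.

Each coordinate has a $\nu$-median in $[-\log3,\log3]$. For $\rho=\log(d/(4\eps))$ we have $\pi(\|x\|_\infty>\rho)\ge1-e^{-4\eps}\ge2\eps$, so $\nu(\|x\|_\infty>\rho)\ge\eps$. The Gaussian concentration implied by LSI gives
\[
\eps\le Cd\exp\big(-c(\rho-\log3)_+^2/\CLS(\nu)\big).
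\]
Moreover $\nu(x_1>1/2)$ and $\nu(x_1<-1/2)$ both exceed $1/10$, so $\CLS(\nu)\ge\Var_\nu(x_1)\ge c$. Together these bounds give $\CLS(\nu)\ge c\log(d/\eps)$.

\section{Regularization schemes and main results}

\subsection{Upgrading without regularity}
Translate and rescale so that $\pi$ is centered and $\CP(\pi)=1$. Put
\[
R=\log\frac{6d}{\eps},\qquad Q=[-R,R]^d,\qquad r=\frac{\sqrt\eps}{2R\sqrt d},\qquad \ell(s)=3dR+d\log\frac1s,
\]
and let $\Pi$ be the Euclidean projection onto $Q$. Given $X\sim\pi$, define
\begin{equation}\label{eq:scheme}\tag{Reg}
\theta_0=\Pi\big(X+W-\Pi(W)\big),\qquad \theta_{k+1}=(1-s_k)\theta_k+s_kU_k .
\end{equation}
Here $W$ has density $2^{-d}e^{-\|w\|_1}$, each $U_k$ is uniform on $Q$, and each $s_k$ has density proportional to $\ell$ on $(0,r)$. The output is $\theta_{k_*}$, where $\mathbb P(k_*=k)=(1-\eps)\eps^k$ for $k\ge0$. All these random variables are independent.

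\begin{theorem}\label{thm:upper}
Under Assumption~\ref{asm}, the output of \eqref{eq:scheme} equals $X$ with probability at least $1-3\eps$. Its law $\nu$ satisfies
\[
\tv{\nu-\pi}\le3\eps,\qquad \CLS(\nu)\le C\,\CP(\pi)\,d\log(d/\eps).
\]
\end{theorem}

If $\pi$ has a density, we may also convolve $\nu$ with a narrow Gaussian. This produces a smooth positive density and changes both bounds by arbitrarily little.

\subsection{Optimality}

\begin{theorem}\label{thm:lower}
There is an absolute constant $d_0$ with the following property. For all $d\ge d_0$ and $0<\eps\le1/4$, there is a density $\pi=e^{-u}$ on $\R^d$ with $\CP(\pi)\le C$ such that
\[
\tv{\nu-\pi}\le\eps\quad\Longrightarrow\quad\CLS(\nu)\ge c\,d\log(d/\eps).
\]
The potential $u$ is smooth, its derivatives of every order at least two are bounded, and $\|\nabla^2u\|\le(d/\eps)^C$. It also satisfies $\langle\nabla u(x),x\rangle\ge|x|^2-(d/\eps)^C$.
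\end{theorem}

We apply Theorem~\ref{thm:upper} with $\eps/3$, and use Section~\ref{sec:logistic} for $d<d_0$, to obtain the main result.

\begin{corollary}
For all $d\ge1$ and $0<\eps\le1/4$,
\[
c\,d\log(d/\eps)\le\mathfrak p(d,\eps)\le C\,d\log(d/\eps).
\]
\end{corollary}

The factor $d$ persists when the condition number $\CP(\pi)\sup\|\nabla^2u\|$ is only logarithmic.

\begin{theorem}\label{thm:smooth}
For every $d\ge d_0$ there is a smooth density $\pi\propto e^{-u}$ on $\R^d$ with
\[
\CP(\pi)\le C,\qquad\|\nabla^2u\|\le C\log d,\qquad\langle\nabla u(x),x\rangle\ge|x|^2-Cd\log d,
\]
such that $\CLS(\nu)\ge cd$ whenever $\tv{\nu-\pi}\le1/4$.
\end{theorem}

We do not determine whether the Hessian bound can be made constant.

\subsection{Regularized potentials}
The scheme \eqref{eq:scheme} adds mass where $\pi$ may have none. The approach of \cite{LM} instead adds a term to the potential and controls the error in relative entropy. This is possible at essentially the same price whenever the Fisher information is finite.

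\begin{theorem}\label{thm:KL}
Let Assumption~\ref{asm} hold with $\pi=e^{-u}$, $u\in C^1$ and $J=\pi(|\nabla u|^2)<\infty$. There is a function $\varrho\colon\R^d\to(-\infty,\infty]$ such that $\nu=e^{-u-\varrho}$ is a probability density and
\[
H_\pi(\nu)\le\eps,\qquad\CLS(\nu)\le C\,\CP(\pi)\,d\log\frac{d+\CP(\pi)J}{\eps}.
\]
\end{theorem}

Some dependence on regularity is necessary here; see Remark~\ref{rem:J}. For convex potentials, a convex constraint suffices and the factor $d$ disappears. The following statement, unlike our other results, relies on the recent preprint \cite{OAI}. It is optimal by Section~\ref{sec:logistic}.

\begin{proposition}\label{prop:convex}
Let $\pi=e^{-u}$ with $u\in C^2$ convex. There is a closed convex set $\mathcal K$ with $\pi(\mathcal K)\ge1-\eps$ and $\CLS(\pi(\,\cdot\mid\mathcal K))\le C\,\CP(\pi)\log(d/\eps)$.
\end{proposition}

\subsection{Tamed sampling}
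Theorems~\ref{thm:upper} and \ref{thm:KL} do not provide a gradient oracle for $\nu$. However, the inequality behind Theorem~\ref{thm:KL} applies directly to a sampler run on the original potential.

\begin{theorem}\label{thm:sampling}
Let $\pi=e^{-u}$ satisfy Assumption~\ref{asm}, with $u\in C^1$ and $u+|\nabla u|^2\le L(1+|x|)^q$ for some $L,q\ge1$. Let $0<\lambda\le1/2$. Let $(\rho_t)_{t\ge0}$ be densities for which $t\mapsto H_\pi(\rho_t)$ is locally absolutely continuous and
\begin{equation}\label{eq:template}
\frac{d}{dt}H_\pi(\rho_t)\le-\frac34I_\pi(\rho_t)+C_1\lambda,\qquad \max\{\rho_t(e^{\alpha|x|}),\pi(e^{\alpha|x|})\}\le C_2
\end{equation}
for some $C_1,C_2,\alpha>0$. Then
\[
H_\pi(\rho_t)\le e^{-3t/A}H_\pi(\rho_0)+(2+C_1A)\lambda
\]
for some $A\le2+C'\CP(\pi)\log^q(1/\lambda)$. For fixed $q$, the constant $C'$ is bounded by a polynomial in $L$, $1/\alpha$ and $\log C_2$.
\end{theorem}

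Lytras and Mertikopoulos \cite[Appendix A]{LM} establish the differential inequality in \eqref{eq:template} for the interpolation of their algorithm wd-TULA with small step size $\lambda$. They also prove uniform exponential moment bounds for its iterates. These two results use polynomial smoothness and the condition $\langle\nabla u(x),x\rangle\ge A_0|x|^a-b$, where one may take $1\le a\le2$. They do not use weak convexity.

After decreasing $\alpha$, the moment bound extends to the interpolation, because the tamed drift grows at most linearly. It holds for $\pi$ by (F2). Theorem~\ref{thm:sampling}, with $t=n\lambda$, therefore shows that wd-TULA reaches accuracy $\eps$ in $\tilde O(1/\eps)$ iterations in relative entropy and in $\tilde O(1/\eps^2)$ iterations in total variation. These are the rates in $\eps$ that \cite{LM} obtains under LSI. Its rates for this algorithm under PI are $\tilde O(1/\eps^3)$ and $\tilde O(1/\eps^6)$, and they require weak convexity.

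\section{Proof outline and technical innovations}

\para{Case 1: The upper bound}
A Poincar\'e measure can fail LSI because of its tails, its regions of low density, or its structure at small scales.
\begin{enumerate}
\item The first step of \eqref{eq:scheme} removes the tails and puts a floor under the density. It is a Lipschitz function of independent variables, so it preserves PI.
\item The second step joins each point to a small neighborhood through mass spread over all scales $s<r$. Averaging at scale $s$ costs entropy at most $\ell(s)$, which is why we weight that scale by $\ell(s)$.
\item The added mass must itself be joined to its neighborhood. The geometric number of steps ensures this.
\end{enumerate}

\para{Case 2: The lower bounds}
We need $(d/\eps)^{cd}$ pieces at mutual distance about $\sqrt\eps$, connected as an expander by paths of bounded length. If the pieces were points, PI would confine most of them to a ball of bounded radius, which holds only $(C/\eps)^{d/2}$ such points.

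We therefore take the pieces to be cosets of a subtorus. Motion within a coset is fast, and a step of unit length in the quotient already has a constant spectral gap. For Theorem~\ref{thm:smooth}, a sparse parity-check matrix defines the subtorus, so that the potential is a sum of local terms. The use of dual lattices and codes to eliminate low frequencies in a quotient is borrowed from Khot and Naor \cite{KN}.

\para{Case 3: Regularized potentials and sampling}
We first prove an LSI with an additional potential term of small mean. The argument follows the classical route through (F4) and (F3). A variational argument, in the manner of Rothaus \cite{Rot}, then converts this inequality into an exact LSI for a nearby measure. Alternatively, moment bounds control the potential term along the algorithm. Moment-dependent LSIs were used for a similar purpose in \cite{EH}.

\appendix

\section{Proof of the upper bound}

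\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mu$ be the law of $\theta_0$, let $\omega$ be the uniform law on $Q$, and let $U\sim\omega$. Define Markov kernels on $Q$ by
\[
K_sF(x)=\E F((1-s)x+sU),\qquad K=\frac1Z\int_0^r\ell(s)K_s\,ds,
\]
where $Z=\int_0^r\ell=r(\ell(r)+d)\le2r\ell(r)$. Then $\nu=(1-\eps)\sum_{k\ge0}\eps^k\mu K^k$, and hence
\begin{equation}\label{eq:fixed}
\nu=(1-\eps)\mu+\eps\,\nu K .
\end{equation}

\emph{Step 1: closeness and a density floor.}
By (F2), $\mathbb P(X\notin Q)\le6de^{-R}=\eps$. Also $\mathbb P(W\notin Q)\le\eps$ and $\mathbb P(k_*>0)=\eps$. Outside these three events, the output is $X$. Both $\Pi$ and $\mathrm{id}-\Pi$ are $1$-Lipschitz, so $\CP(\mu)\le5$ by (F1) and (F2).

The law of $W-\Pi(W)$ dominates $2^{-d}e^{-dR-\|y\|_1}dy$, and $\|y-x\|_1\le2dR$ for $x,y\in Q$. Thus $\mu\ge(1-\eps)R^de^{-3dR}\omega$. Since $R\ge3$, equation \eqref{eq:fixed} gives $\nu\ge e^{-3dR}\omega$.

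The density of $K_s(x,\cdot)$ with respect to $\omega$ is at most $s^{-d}$. Therefore $K_sF\le e^{\ell(s)}\nu(F)$ on $Q$ for every $F\ge0$. Let $g\ge0$ satisfy $\nu(e^g)\le2$. From $g\le\ell(s)+e^{g-\ell(s)}$ we obtain
\begin{equation}\label{eq:weight}
\nu(g\,K_sF)\le\ell(s)\,\nu(K_sF)+2\nu(F).
\end{equation}

\emph{Step 2: local oscillations.}
Fix $f\in C^1_b$ with $\mu(f)=0$, and write $\En=\En_\nu(f)$. By \eqref{eq:fixed}, $\nu K\le\nu/\eps$. Hence
\begin{equation}\label{eq:energy}
\int_0^r\ell(s)\,\nu(K_s|\nabla f|^2)\,ds\le\frac{2r\ell(r)}{\eps}\,\En .
\end{equation}
Put $x_s=(1-s)x+sU$ and $h=\frac\eps r\int_0^rK_t|\nabla f|^2\,dt$. The diameter of $Q$ is $\sqrt\eps/r$. For $s\le r$, the Cauchy--Schwarz inequality along the segment from $x$ to $x_s$ therefore gives $\E(f(x_s)-f(x))^2\le h(x)$. Consequently, on $Q$,
\begin{equation}\label{eq:two}
K_sf^2\le2f^2+2h\quad(s\le r),\qquad f^2\le2K_rf^2+2h .
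\end{equation}
Since $\ell$ is decreasing and $\ell(r)\ge1$, inequalities \eqref{eq:energy} and \eqref{eq:weight} yield
\begin{equation}\label{eq:h}
\nu(h)\le2\En,\qquad\nu(gh)\le(2\ell(r)+2\eps)\En\le3\ell(r)\En .
\end{equation}

\emph{Step 3: variance.}
By \eqref{eq:fixed}, \eqref{eq:two} and \eqref{eq:h},
\[
\nu(f^2)\le5(1-\eps)\En_\mu(f)+\eps\big(2\nu(f^2)+4\En\big)\le6\En+\tfrac12\nu(f^2).
\]
Thus $\nu(f^2)\le12\En$, and then $\nu(K_rf^2)\le28\En$.

\emph{Step 4: entropy.}
Take $g=\log_+(f^2/\nu(f^2))$, which satisfies $\nu(e^g)\le2$. By \eqref{eq:two}, \eqref{eq:weight} and \eqref{eq:h},
\[
\Ent_\nu(f^2)\le\nu(gf^2)\le2\nu(gK_rf^2)+2\nu(gh)\le(62\ell(r)+48)\En .
\]
By (F3) and Step 3, $\Ent_\nu((f+a)^2)\le(62\ell(r)+72)\En$ for every $a\in\R$. Every test function has the form $f+a$, and $\ell(r)\le Cd\log(d/\eps)$.
\end{proof}

\section{Proofs of the lower bounds}

\begin{lemma}\label{lem:bumps}
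Let $N\ge1$, and let $(f_v)_{v\in V}$ be finitely many $C^1_b$ functions with disjoint supports. Suppose that $\sum_{v\notin V_0}\nu(f_v=1)\ge1/5$ whenever $|V_0|\le\sqrt N$. Then
\[
\CLS(\nu)\sum_v\En_\nu(f_v)\ge\tfrac1{20}\log N .
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $\Ent_\nu(f^2)\ge\nu(f^2)\log(1/\nu(f\ne0))$. At most $\sqrt N$ indices satisfy $\nu(f_v\ne0)>N^{-1/2}$. Sum the LSI over the remaining indices.
\end{proof}

\subsection{The sharp example}
The Conway--Thompson theorem \cite[Chapter II, Theorem 9.5]{MH} provides, for every $m$, a self-dual lattice $\mathcal L\subset\R^m$ whose nonzero vectors have squared length at least $cm$. Let $T=\R^m/\sqrt m\,\mathcal L$. This flat torus has volume $m^{m/2}$ and injectivity radius at least $1/2$. Its nonzero frequencies lie in $\mathcal L/\sqrt m$, so its uniform law has Poincar\'e constant at most $C$.

\begin{lemma}\label{lem:torus}
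Let $M=3m$. There is a $C$-Lipschitz homomorphism $B\colon T\to\T^M$ whose image $S$ has the following properties.
\begin{enumerate}
\item[(i)] Every nonzero $\xi\in\Z^M$ whose character is trivial on $S$ satisfies $|\xi|^2>M$.
\item[(ii)] For $0<\delta<1$, the $\delta$-neighborhood of $S$ has volume at most $(C\delta^2/\sqrt m)^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s=250$. Draw $b_1,\dots,b_M\in\mathcal L$ independently, with probabilities proportional to $e^{-|b|^2/s^2}$. Put $Bz=(\langle b_i,z\rangle/\sqrt m)_{i\le M}$ modulo $1$. This is well defined on $T$ because $\mathcal L$ is integral.

By Poisson summation, the periodic function $a\mapsto\sum_{b\in\mathcal L}e^{-|b-a|^2/s^2}$ has nonnegative Fourier coefficients and mean at least $s^m$. It is therefore maximal at $0$, where it is at least $s^m$. This gives two standard properties of lattice Gaussians: every atom of $b_i$ has mass at most $s^{-m}$, and $\E e^{\langle a,b_i\rangle}\le e^{s^2|a|^2/4}$.

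By the second property and a union bound over nets of the unit spheres, the matrix with rows $b_i$ has operator norm at most $C\sqrt m$ with probability at least $3/4$. On this event $B$ is $C$-Lipschitz.

The character of $\xi$ is trivial on $S$ exactly when $\sum_i\xi_ib_i=0$. For fixed $\xi\ne0$, this has probability at most $s^{-m}$. The number of $\xi$ with $|\xi|^2\le M$ is at most $(e\sum_{k\in\Z}e^{-k^2})^M\le125^m$. Hence (i) fails with probability at most $1/2$, and some choice of the $b_i$ has both required properties.

For (ii), a ball of radius $\delta/2$ in $T$ has volume at least $(\delta/\sqrt m)^m$. So $T$ has a $\delta$-net of at most $(m/\delta)^m$ points. The balls of radius $C\delta$ around their images cover the $\delta$-neighborhood of $S$, and each has volume at most $(C\delta/\sqrt m)^{3m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor(d-1)/9\rfloor$, $\delta=\sqrt\eps$ and $N=(m/\eps)^{m/4}$.

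\emph{Step 1: the measure.}
Let $V$ be a maximal family of cosets of $S$ at mutual distance at least $\delta$. For $y\in\T^M$, let $e(y)\in\R^M$ be the lexicographically smallest vector with $|e(y)|\le\delta$ such that $y+e(y)$ lies in a member of $V$. We call that member the \emph{label} of $y$. The map $e$ is Borel and is invariant under translation by $S$. By Lemma~\ref{lem:torus}(ii), the points with a given label have volume at most $1/N$, provided $d_0$ is large.

Draw $t,y,h$ independently and uniformly from $[0,1]$, $\T^M$ and $[-M^{-1/2},M^{-1/2}]^M$. Let $\iota\colon\T^M\to\R^{2M}$ be the usual embedding as a product of unit circles, which is bi-Lipschitz with absolute constants. Put
\[
x=y+e(y),\qquad g=h+e(y+h)-e(y),\qquad Y=\big(t,\ \iota(x+tg),\ t(1-t)g\big).
\]
Then $|g|\le3$, $Y\in\R^{9m+1}\subset\R^d$ and $|Y|\le C\sqrt d$. At $t=0$ the point $Y$ depends only on $y$. At $t=1$ it depends only on $y+h$.

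\emph{Step 2: the Poincar\'e inequality.}
For $f\in C^1_b$, write $F(t,y,h)=f(Y)$ and $\En=\E|\nabla f(Y)|^2$. Let $\bar F(t,y,h)$ be the average of $F(t,y+Bz,h)$ over $z\in T$. Replacing $y$ by $y+Bz$ translates $x$ by $Bz$ and leaves $g$ unchanged. The Poincar\'e inequality on $T$ therefore gives $\E(F-\bar F)^2\le C\En$.

Since $|\partial_tY|\le C$, we also have $\E|\partial_t\bar F|^2\le C\En$. Write $\bar F(0,y,h)=G_0(y)$ and $\bar F(1,y,h)=G_1(y+h)$. Integration in $t$ gives
\[
\E(\bar F-G_0(y))^2\le C\En,\qquad\E(G_0(y)-G_1(y+h))^2\le C\En .
\]
The functions $G_0,G_1$ are $S$-invariant, so their nonzero frequencies satisfy $|\xi|^2>M$. At such a frequency, the Fourier transform of the law of $h$ has modulus at most
\[
\exp\Big(-c\sum_i\min\{\xi_i^2/M,1\}\Big)\le e^{-c}.
\]
By Parseval's identity, the correlation of $G_0(y)$ and $G_1(y+h)$ is at most $e^{-c}$. Hence $(1-e^{-c})\Var G_0\le\Var(G_0(y)-G_1(y+h))\le C\En$. Combining these estimates gives $\Var F\le C\En$.

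\emph{Step 3: separation and smoothing.}
Let $\Sigma_v$ be the set of values of $Y$ for which $t\le0.9$ and $y$ has label $v$. For $t\le0.9$, the vector $tg$ is a $C$-Lipschitz function of the first and third components of $Y$. So $x$ is a $C$-Lipschitz function of $Y$ there. It follows that the sets $\Sigma_v$ are at mutual distance at least $8\eta$, for some $\eta=c\delta\le0.01$.

Let $\pi=e^{-u}$ be the law of $Y+\sigma Z$, where $Z$ is an independent standard Gaussian vector and $\sigma^2=\eps\eta^2/(10d)$. By (F1), $\CP(\pi)\le C$. By Markov's inequality, $\mathbb P(|\sigma Z|\ge\eta)\le\eps/10$. Conditioning on $Y+\sigma Z=p$, we have
\[
\nabla u(p)=\frac{p-\E[Y\mid p]}{\sigma^2},\qquad\nabla^2u(p)=\frac{I}{\sigma^2}-\frac{\operatorname{Cov}(Y\mid p)}{\sigma^4}.
\]
The higher derivatives are multiples of conditional cumulants of $Y$. Since $|Y|\le C\sqrt d$, the stated properties of $u$ follow.

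\emph{Step 4: test functions.}
Choose smooth $\chi_v\colon\R^d\to[0,1]$ equal to $1$ within distance $\eta$ of $\Sigma_v$ and to $0$ beyond distance $3\eta$, with $|\nabla\chi_v|\le C/\eta$. Fix a smooth $\phi\colon\R\to[0,1]$ equal to $1$ on $(-\infty,0.7]$ and to $0$ on $[0.8,\infty)$. The functions $f_v(p)=\phi(p_1)\chi_v(p)$ have disjoint supports.

Let $\mathcal N$ be the open $\eta$-neighborhood of the range of $Y$. Near any $p\in\mathcal N$ with $p_1\le0.8$, every $\chi_v$ is constant. Thus $\sum_v|\nabla f_v|^2$ is at most $C$ on $\mathcal N$, and at most $C/\eta^2$ everywhere. If $\tv{\nu-\pi}\le\eps$, then $\nu(\mathcal N^c)\le2\eps$, and
\[
\sum_v\En_\nu(f_v)\le C+C\eps/\eta^2\le C .
\]
Finally, $f_v(Y+\sigma Z)=1$ when the label is $v$, $t\le0.6$ and $|\sigma Z|<\eta$. For $|V_0|\le\sqrt N$, this gives
\[
\sum_{v\notin V_0}\nu(f_v=1)\ge0.6-N^{-1/2}-\eps/10-\eps\ge1/5 .
\]
Lemma~\ref{lem:bumps} yields $\CLS(\nu)\ge c\log N\ge cd\log(d/\eps)$.
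\end{proof}

\begin{remark}\label{rem:J}
Replace $\sigma Z$ by a uniform point in the ball of radius $\eta/2$. Every $\nu\ll\pi$ then satisfies $\nu(\mathcal N^c)=0$, so Step 4 applies under the weaker condition $\tv{\nu-\pi}\le1/4$. Letting $\delta\to0$ shows that reweighting alone has unbounded price in every fixed dimension $d\ge d_0$.
\end{remark}

\subsection{The well-conditioned example}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Let $n$ be a large multiple of $6$ and let $m=n/2$. By Gallager's theorem \cite{Gal}, there is a matrix $P\in\{0,1\}^{m\times n}$ with at most six ones in each row and column, such that every nonzero vector in its kernel modulo $2$ has at least $cn$ nonzero entries. We construct the example in dimension $3n$. Other dimensions follow by adding a bounded number of independent standard Gaussian coordinates.

\emph{Step 1: a measure on a torus.}
Fix a smooth even $\chi\colon\T\to[0,1]$ that is nondecreasing on $[0,1/2]$, vanishes on $[0,1/8]$, and equals $1$ on $[1/4,1/2]$. Let $\beta=\log(100n)$, and define on $\T^m\times\T^n$
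\[
\gamma(dz,dx)\propto\exp\Big(-\beta\sum_{i\le n}\chi\big(2x_i-(P^\top z)_i\big)\Big)\,dz\,dx .
\]
This is the law of $(2\theta,w+P^\top\theta)$, where $\theta$ is uniform on $\T^m$ and the $w_i$ are independent with density proportional to $e^{-\beta\chi(2w_i)}$.

We claim that $\gamma$ has Poincar\'e constant at most $C$. Given $f$, put $F(\theta,w)=f(2\theta,w+P^\top\theta)$, so that $|\nabla F|\le C|\nabla f|$. Decompose $F=\sum_{\xi\in\{0,1\}^n}F_\xi$, where $F_\xi$ is multiplied by $(-1)^{\xi_i}$ when $w_i$ is shifted by $1/2$. The decomposition is orthogonal both in $L^2$ and in energy.

The function $F$, and hence each $F_\xi$, is invariant under $(\theta,w)\mapsto(\theta+e_j/2,w-P^\top e_j/2)$. So shifting $\theta_j$ by $1/2$ multiplies $F_\xi$ by $(-1)^{(P\xi)_j}$. There are three cases.
\begin{itemize}
\item If some $(P\xi)_j$ is odd, then $F_\xi$ has mean zero in $\theta_j$. Hence $\E F_\xi^2\le C\,\E|\partial_{\theta_j}F_\xi|^2$.
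\item If $P\xi\equiv0$ modulo $2$ and $\xi\ne0$, then $F_\xi$ has mean zero in $w_i$ for at least $cn$ indices $i$. Comparison with the uniform law gives $\E F_\xi^2\le Ce^\beta\,\E|\partial_{w_i}F_\xi|^2$ for each of them. Averaging over these indices gives $\E F_\xi^2\le C\,\E|\nabla F_\xi|^2$.
\item The function $F_0$ depends only on $\theta$ and on the variables $2w_i$, which have unimodal densities on $[-1/2,1/2]$. A unimodal density on an interval of length one has Poincar\'e constant at most $1$, as one sees by integrating the derivative from the mode. Tensorization gives $\Var F_0\le C\,\E|\nabla F_0|^2$.
\end{itemize}
Summing over $\xi$ proves the claim.

\emph{Step 2: separated pieces.}
Let $\Gamma=\{(z,x):2x=P^\top z\}$ and $S=\{(2\theta,P^\top\theta):\theta\in\T^m\}\subset\Gamma$. Counting the points with $z=0$ shows that $|\Gamma/S|\ge N:=2^{n/2}$. For $v\in\Gamma/S$, put $\Sigma_v=v+(\{0\}\times[-1/8,1/8]^n)$. These sets have equal $\gamma$-mass, and their union has mass at least $1-2ne^{-\beta}=0.98$.

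They are at mutual distance at least $1/20$. Indeed, suppose that points of $\Sigma_v$ and $\Sigma_{v'}$ differ by a vector $(a,b)$ of length less than $1/20$. Then $(a,b-\rho)\in v-v'$ for some $\rho$ with $\|\rho\|_\infty\le1/4$. Subtracting $(a,P^\top a/2)\in S$ shows that $(0,b-\rho-P^\top a/2)\in v-v'\subset\Gamma$. The coordinates of this vector are half-integers of modulus less than $1/2$. They therefore vanish, and $v=v'$.

\emph{Step 3: a potential on Euclidean space.}
View $\R^{3n}$ as $m+n$ planes with radii $r_k$ and angles $(z,x)$. Let $\psi$ be smooth, constant near $0$, nonincreasing on $[0,1/4]$, and equal to $(r-1)^2$ for $r\ge1/4$. Let $\zeta$ be smooth, zero on $[0,1/4]$, and one on $[1/2,\infty)$. For a large absolute constant $\Lambda$, put
\[
u=\Lambda\beta\sum_k\psi(r_k)+\beta\sum_{i\le n}\chi\big(2x_i-(P^\top z)_i\big)\prod_{k\sim i}\zeta(r_k),
\]
where $k\sim i$ ranges over the planes whose angle appears in the $i$-th term.

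Each term is smooth and has Hessian bounded by $C\beta$. Each plane occurs in boundedly many terms, so $\|\nabla^2u\|\le C\beta$. Moreover $r_k\partial_{r_k}u\ge r_k^2-C\beta$, which gives the dissipativity bound.

Let $G$ be the event that all radii lie in $[1/2,3/2]$. Conditionally on $G$, the angles have law $\gamma$. The radii are independent of the angles and of each other, and their densities are unimodal. The polar map is $C$-Lipschitz on $G$, so $\CP(\pi(\,\cdot\mid G))\le C$.

\emph{Step 4: removing the conditioning.}
Condition on everything except one radius $r$. Its density is $p(r)\propto re^{-u}$, which is proportional to $re^{-\Lambda\beta(r-1)^2}$ for $r\ge1/2$. If $\Lambda$ is large, then $p$ is nondecreasing on $[0,1]$, and $(r-1)p\le-p'$ on $[9/8,\infty)$. We use the bounds
\begin{align*}
f(r)^2&\le2f(s)^2+2\int_r^1f'^2&&\text{for } r\le\tfrac12,\ s\in[\tfrac78,1],\\
f(r)^2&\le2f(s)^2+2(r-1)\int_{9/8}^rf'^2&&\text{for } r\ge\tfrac32,\ s\in[\tfrac98,\tfrac54].
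\end{align*}
Integrate against $p(r)\,dr$ and average over $s$. Both $p(\frac12)/p(\frac78)$ and $p(\frac32)/p(\frac54)$ are at most $2e^{-\Lambda\beta/8}$. We obtain
\[
\int_{r\notin[1/2,3/2]}f^2p\le C\int f'^2p+Ce^{-\Lambda\beta/8}\int f^2p .
\]
Now integrate over the other variables and sum over the radii. For $\Lambda\ge16$ and large $n$,
\[
\int_{G^c}f^2\,d\pi\le C\En_\pi(f)+\tfrac1{100}\pi(f^2).
\]
Apply this to $f-\pi(f\mid G)$ and use the Poincar\'e inequality on $G$. This gives $\CP(\pi)\le C$. Taking $f=1$ gives $\pi(G)\ge0.99$.

Finally, the sets $G\cap\{(z,x)\in\Sigma_v\}$ are at mutual distance at least $c$. Each has mass at most $1/N$, and their union has mass at least $0.9$. Choose smooth functions $f_v$ equal to $1$ on these sets, with disjoint supports and $|\nabla f_v|\le C$. If $\tv{\nu-\pi}\le1/4$, Lemma~\ref{lem:bumps} gives $\CLS(\nu)\ge c\log N\ge cn$.
\end{proof}

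\section{Proofs for regularized potentials and tamed sampling}

\begin{lemma}\label{lem:potential}
Let $\pi=e^{-u}$ with $u\in C^1$. For $\tau>0$ and $D\ge0$, put
\[
\varphi=\Big(u+\frac\tau2|\nabla u|^2+\frac d2\log\frac1\tau-D\Big)_+,\qquad A=2\tau+(D+2)\CP(\pi).
\]
Assume that $\pi(\varphi)<\infty$, and let $\Psi=\varphi+\pi(\varphi)$. Then, for all $f\in H^1(\pi)$,
\begin{equation}\label{eq:potential}
\Ent_\pi(f^2)\le A\,\En_\pi(f)+\pi(\Psi f^2).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $f\ge0$ and $\pi(\varphi f^2)<\infty$. For compactly supported $h\in H^1$, applying (F4) to a multiple of $he^{-u/2}$ gives
\[
\Ent_\pi(h^2)\le2\tau\En_\pi(h)+\pi\big((D+\varphi)h^2\big).
\]
By cutoffs and Fatou's lemma, this also holds for $h=f-\pi(f)$. Now use (F3), the Poincar\'e inequality, and the bound $h^2\le f^2+\pi(f^2)$.
\end{proof}

\begin{lemma}\label{lem:variational}
In the setting of Lemma~\ref{lem:potential}, for every $\eta>0$ there is a probability measure $\nu$ with $\CLS(\nu)\le A$ and $H_\pi(\nu)\le2\pi(\Psi)+\eta$.
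\end{lemma}

\begin{proof}
Let $\mathcal B$ be a ball. Minimize
\[
\mathcal G(f)=2A\,\En_\pi(f)+2\pi(\Psi f^2)-\Ent_\pi(f^2)
\]
over $f\in H^1_0(\mathcal B)$ with $\pi(f^2)=1$. By \eqref{eq:potential}, $\mathcal G(f)\ge A\En_\pi(f)+\pi(\Psi f^2)\ge\Ent_\pi(f^2)$. A minimizing sequence is thus bounded in $H^1_0(\mathcal B)$. By Rellich's theorem it is precompact in $L^p$ for some $p>2$, so a minimizer $f_*$ exists.

Let $\kappa=\mathcal G(f_*)$ and $\nu=f_*^2\pi$. Testing with a normalized cutoff shows that $H_\pi(\nu)\le\kappa\le2\pi(\Psi)+\eta$ if $\mathcal B$ is large.

By homogeneity, $\mathcal G(f)-\kappa\pi(f^2)\ge0$ on $H^1_0(\mathcal B)$, with equality at $f_*$. For $g\in C^1_b$, differentiating along $(1+tg^2)f_*$ at $t=0$ gives
\[
2A\,\pi\big(\langle\nabla f_*,\nabla(g^2f_*)\rangle\big)+\nu\big((2\Psi-\kappa-\log f_*^2)g^2\big)=0 .
\]
We also have $|\nabla(gf_*)|^2=f_*^2|\nabla g|^2+\langle\nabla f_*,\nabla(g^2f_*)\rangle$ and $\Ent_\pi(g^2f_*^2)=\Ent_\nu(g^2)+\nu(g^2\log f_*^2)$. Therefore
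\[
0\le\mathcal G(gf_*)-\kappa\pi(g^2f_*^2)=2A\,\En_\nu(g)-\Ent_\nu(g^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:KL}]
Assume that $\pi$ is centered and $\CP(\pi)=1$. By (F2) and Jensen's inequality, $\pi(e^{\|x\|_1/d})\le6$. The Cauchy--Schwarz inequality then gives $\int e^{-u/2}dx\le\sqrt6\,(2d)^{d/2}$. Put $D'=d\log(2d)+2\log(25/\eps)$. Since $s_+\le e^{s/2}$,
\[
\pi\big((u-D')_+\big)\le e^{-D'/2}\int e^{-u/2}dx\le\eps/10 .
\]
Choose $\tau=\eps/(5(d+J))$ and $D=D'+\frac d2\log\frac1\tau$. Then $\pi(\varphi)\le\eps/5$ and $A\le Cd\log((d+J)/\eps)$. Apply Lemma~\ref{lem:variational} with $\eta=\eps/5$, and take $\varrho=-\log(d\nu/d\pi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $C_3=\sup_{s\ge0}L(1+s)^qe^{-\alpha s/2}$ and $R=\frac2\alpha\log(C_2C_3/\lambda)$. Apply Lemma~\ref{lem:potential} with $\tau=1$ and $D=L(1+R)^q$. The resulting $A$ has the stated size.

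The function $\varphi$ vanishes for $|x|\le R$, so $\varphi\le C_3e^{-\alpha R/2}e^{\alpha|x|}$. Hence $\rho_t(\varphi)\le\lambda$ and $\pi(\varphi)\le\lambda$. Inequality \eqref{eq:potential} now reads $H_\pi(\rho_t)\le\frac A4I_\pi(\rho_t)+2\lambda$. Inserting this in \eqref{eq:template} gives
\[
\frac d{dt}H_\pi(\rho_t)\le-\frac3A\big(H_\pi(\rho_t)-2\lambda\big)+C_1\lambda .
\]
The claim follows from Gr\"onwall's lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
The theorem of \cite{OAI} states that a centered log-concave density whose linear marginals are subgaussian with parameter $a$ has log-Sobolev constant at most $Ca^2$. So it suffices to find a subgaussian convex restriction. We use the forward--backward decomposition of Lyons and Zheng \cite{LZ} to obtain a Gaussian comparison in the spirit of Eldan and Lehec \cite{EL}.

Assume that $\pi$ is centered and $\CP(\pi)=1$. Run \eqref{eq:LSDE} in stationarity until time $t=\log(d/\eps)$. By reversibility, both vectors $\pm(X_t-X_0)+\int_0^t\nabla u(X_s)\,ds$ have law $N(0,2tI)$. Thus $X_0-X_t$ is the average of two vectors with this law.

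Put $b(x)=\E[X_t\mid X_0=x]$ and $E=\{|b|\le1\}$. Jensen's inequality gives $\E e^{\langle\xi,X_0-b(X_0)\rangle}\le e^{t|\xi|^2}$. Hence
\[
\pi\big(E\cap\{\langle\theta,x\rangle>s+1\}\big)\le e^{-s^2/(4t)}\qquad(|\theta|=1,\ s\ge0).
\]
By the Poincar\'e inequality, $\pi(E^c)\le\pi(|b|^2)\le de^{-2t}\le\eps/2$.

Let $\mathcal K$ maximize $\pi(\mathcal K\cap E)-\pi(\mathcal K\setminus E)$ among closed convex sets. A maximizer exists by Blaschke's selection theorem, because $\pi$ has a density. Comparison with $\R^d$ gives $\pi(\mathcal K)\ge1-\eps$. For an open half-space $\mathcal H$, comparison with $\mathcal K\setminus\mathcal H$ gives $\pi(\mathcal K\cap\mathcal H)\le2\pi(E\cap\mathcal H)$. The linear marginals of $\pi(\,\cdot\mid\mathcal K)$ are therefore subgaussian with parameter $C\sqrt t$, and they remain so after centering.
\end{proof}

\end{document}
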